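# In the sparse limit, the smallest stimulus factor sets the curse of dimensionality for representational similarity

Claude

*Autonomous unpublished manuscript*

## Abstract

How many neurons must a code use before its representational similarity matrix (RSM) stops depending on an arbitrary orientation of the stimulus space? We answer this question for stimulus spaces on which a compact connected Lie group acts transitively with connected stabilizers, in the limit where each neuron responds to a vanishing fraction of stimuli. We compare a code with a randomly transformed copy of itself by centered kernel alignment. Reaching a mean alignment of one half takes $(27/16)^{m/2}$ co-active neurons, up to a factor of order $\sqrt m$. Here $m$ is the dimension of the smallest factor of the stimulus space, which can be far below its intrinsic dimension. The lower bound holds for any number, shape and arrangement of receptive fields. It rests on a new sharp inequality: for $m\ge2$, functions with small support asymptotically obey Beckner's Euclidean convolution inequality in dimension $m$. If receptive fields are also required to have small diameter, the intrinsic dimension replaces $m$. On spheres we give an explicit bound at finite sparsity.

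## 1 Introduction

Many neurons respond to only a small fraction of the stimuli that they could encounter. Populations of such neurons are commonly compared through their representational similarity matrices (RSMs), for instance by centered kernel alignment (CKA) (Kriegeskorte et al., 2008; Kornblith et al., 2019). One would like these comparisons to recognize two codes as similar when they do the same job.

Pashakhanloo & Zavatone-Veth (2026) showed that stimulus symmetries stand in the way. Moving every receptive field by a symmetry of the stimulus distribution, which they call a gauge transformation, preserves performance on all tasks that respect the symmetry. It can nonetheless change the RSM. For rectified cosine tuning on a ring, they found that the effect fades as neurons are added. They predicted that the number of neurons needed to suppress it grows exponentially with the intrinsic dimension of the stimulus manifold.

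This prediction bears on how serious the confound is. Gauge dependence might be a defect of particular tilings, which better tuning curves would remove. It might instead be a property of sparse coding itself. To decide, one needs a bound that covers all sparse codes, including those with irregular, elongated or multi-field tuning. One must also discount the neurons needed simply to cover the manifold, so we count the neurons that are active at the same time.

Here we prove such a bound for compact homogeneous stimulus spaces in the sparse limit, and show that its exponent is exact. A code with $k$ co-active neurons has mean CKA at most about $k(16/27)^{m/2}$ with its own gauge transforms, provided $m\ge2$. The number $m$ is the least dimension of a nontrivial stimulus variable on which the symmetry acts. For spheres it is the intrinsic dimension, as predicted. For a space of poses of dimension $d$ it is only of order $\sqrt d$, and neurons tuned to low-dimensional factors realize this saving.

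## 2 Two codes with the same information in a toy model

Let the stimulus consist of $d$ independent uniform angles, and divide each circle into $N\ge2$ equal bins. A *conjunctive* code has one binary neuron for each of the $N^d$ boxes. A *factorized* code has one binary neuron for each bin of each angle. Both codes report exactly which box contains the stimulus.

Now shift every angle by an independent uniform amount, and compute the CKA between the original and shifted codes. An arc of measure $1/N$ and a random shift of it have mean squared overlap $\frac23N^{-3}$. Centering removes the constant mode, and the mean CKA is

$$
\frac{(2/3)^d-N^{-d}}{1-N^{-d}}\quad\text{(conjunctive)},\qquad\qquad \frac{2/3-N^{-1}}{1-N^{-1}}\quad\text{(factorized)}.
$$

As the bins shrink, these tend to $(2/3)^d$ and $2/3$. In high dimension the conjunctive code looks unrelated to a shifted copy of itself, while the factorized code does not. The rest of the paper determines how far the base $2/3$ can be improved, and when the exponent can be lowered.

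## 3 Formalizing the cost of gauge invariance

### 3.1 Stimuli, codes and factors

Throughout, $G$ is a compact connected Lie group and $H$ is a proper closed connected subgroup. The stimulus space is $X=G/H$, of dimension $d$, with an invariant metric. We write $\mu$ for the invariant probability measure on $X$ or on $G$.

A *code* is a nonzero map $h:X\to\mathbb R^n$ with square-integrable components, of either sign. Its gauge transforms are $(g\cdot h)(x)=h(g^{-1}x)$. With $p_i=\mu\{h_i\ne0\}$, we define

$$
p=\max_i p_i,\qquad k=\sum_{i=1}^n p_i .
$$

The sparse limit is $p\to0$. The *activity* $k$ is the mean number of neurons that respond to a stimulus. If all $p_i$ are equal then $n=k/p$, so $k$ is the factor by which $n$ exceeds the minimum needed for coverage.

Write $\tilde f=f-\int f$. The centered RSM is the operator $R_h=\sum_i\tilde h_i\otimes\tilde h_i$ on $L^2(X)$. In terms of the Hilbert–Schmidt inner product,

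$$
\operatorname{CKA}(h,h')=\frac{\langle R_h,R_{h'}\rangle}{\|R_h\|\,\|R_{h'}\|},\qquad \mathcal A(h)=\mathbb E_{g\sim\mu}\operatorname{CKA}(h,g\cdot h).
$$

We call $\mathcal A(h)\in[0,1]$ the *gauge alignment*. It equals one exactly when $R_h$ is gauge-invariant.

A *factor* of $X$ is a quotient $G/K$, where $K$ is a closed subgroup with $H\subseteq K\ne G$. Let $m$ be the smallest dimension of a factor. For example:

| Stimulus space | Intrinsic dimension | A smallest factor | $m$ |
|---|---|---|---|
| torus $\mathbb T^d$ | $d$ | one angle | $1$ |
| poses $\mathrm{SO}(D)$, $D\ge5$ | $D(D-1)/2$ | direction of one axis | $D-1$ |
| sphere $\mathbb S^d$, with $G=\mathrm{SO}(d+1)$ | $d$ | the whole stimulus | $d$ |

### 3.2 The smallest factor sets the cost

Put $\beta=\sqrt{16/27}\approx0.770$.

**Theorem 1.** Fix $X$ as above and $\varepsilon>0$.

**(a)** If $m\ge2$, there is $p_0=p_0(X,\varepsilon)>0$ such that every code with $p\le p_0$ satisfies
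$$
\mathcal A(h)\le(1+\varepsilon)\,k\,\beta^{m}.
$$
If $m=1$, the same holds with $1$ in place of $\beta^m$.

**(b)** For every factor of dimension $j$ and every $k>0$, there is a sequence of binary codes of activity $k$, tuned to that factor alone, with $p\to0$ and
$$
\liminf\mathcal A(h)\ge\frac{kb_j}{1+kb_j},\qquad b_j\ge \frac{c\,\beta^j}{\sqrt j}.
$$
Here $c>0$ is an absolute constant. If the factor is $X$ itself, the receptive fields are shrinking balls.

**(c)** There is $r_0=r_0(X,\varepsilon)>0$ such that $\mathcal A(h)\le(1+\varepsilon)k\beta^d$ whenever every set $\{h_i\neq0\}$ has diameter at most $r_0$.

In the sparse limit, the activity needed to reach $\mathcal A\ge1/2$ therefore lies between $c\beta^{-m}$ and $C\sqrt m\,\beta^{-m}$, for absolute constants $c$ and $C$. For receptive fields of vanishing diameter, the same holds with $d$ in place of $m$. Part (a) is the main result.

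### 3.3 From populations to single neurons

For a tuning curve $f$, define its mean squared overlap with its own gauge transforms:
$$
U(f)=\mathbb E_g\langle f,g\cdot f\rangle^2 .
$$

**Lemma 1.** (i) If $p<1$ and $U(h_i)\le u_i\|h_i\|_2^4$ for each $i$, then $\mathcal A(h)\le(1-p)^{-2}\sum_iu_i$.

(ii) Let $f$ be nonconstant and $u=U(\tilde f)/\|\tilde f\|_2^4$. Some code made of $n$ translates of $f$ has $\mathcal A\ge nu/(1+nu)$.

*Proof.* Averaging an operator over $G$ is an orthogonal projection. With $\bar R=\mathbb E_gR_{g\cdot h}$, we therefore have $\mathcal A(h)=\|\bar R\|^2/\|R_h\|^2$. Likewise, the average of $\tilde f\otimes\tilde f$ has squared norm $U(\tilde f)=U(f)-(\int f)^4$. Hence
$$
\|\bar R\|\le\sum_i\sqrt{u_i}\,\|h_i\|_2^2\le\Big(\sum_iu_i\Big)^{1/2}\Big(\sum_i\|h_i\|_2^4\Big)^{1/2}. \tag{1}
$$
Cauchy–Schwarz gives $\|\tilde h_i\|_2^2\ge(1-p)\|h_i\|_2^2$. Thus
$$
\|R_h\|^2=\sum_{i,i'}\langle\tilde h_i,\tilde h_{i'}\rangle^2\ge(1-p)^2\sum_i\|h_i\|_2^4,
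$$
which proves (i).

For (ii), normalize $\|\tilde f\|_2=1$ and draw the translates independently. Every draw has $\|\bar R\|^2=n^2u$, while $\mathbb E\|R_h\|^2=n+n(n-1)u$. Some draw has $\|R_h\|^2$ no larger than this mean. ∎

### 3.4 A sharp inequality for sparse tuning curves

Young's inequality gives $U(f)\le\|f\|_{4/3}^4$, with equality for constants. On $\mathbb R^j$ the best constant is instead $\beta^j$ (Babenko, 1961; Beckner, 1975). We show that small support restores the Euclidean constant.

A *fiber* is a coset $aK$, where $K$ is closed and connected and $H\subseteq K\neq G$. Seen in $X$, it is the set of stimuli that share one value of the factor $G/K$. Its codimension lies between $m$ and $d$. For a finite measure $\nu$ on $X$, let $W_j$ be the largest mass that $\nu$ gives to a countable union of fibers of codimension at least $j$. Put $w_j(\nu)=W_j-W_{j+1}$.

**Theorem 2.** If $m\ge2$, then
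$$
\lim_{p\to0}\ \sup\left\{\frac{U(f)}{\|f\|_{4/3}^4}\;:\;f\in L^{4/3}(X),\ 0<\mu\{f\ne0\}\le p\right\}=\beta^m. \tag{2}
$$
More precisely, suppose that $\|f_s\|_{4/3}=1$, that $\mu\{f_s\ne0\}\to0$, and that $|f_s|^{4/3}\mu\to\nu$ weakly. Then
$$
\limsup_{s\to\infty}U(f_s)\le\sum_{j=m}^d\beta^j\,w_j(\nu)^3. \tag{3}
$$

The proof is in Appendix A. Blurring $|f|^{4/3}$ by heat flow can only increase $U$, which lets us study the limit $\nu$. Mass on a fiber of codimension $j$ blurs into a Gaussian in $j$ directions and contributes at most $\beta^j$. The main work is to show that all remaining mass, whether evenly scattered or fractal, contributes nothing.

*Proof of Theorem 1.* Hölder's inequality gives $\|h_i\|_{4/3}^4\le p_i\|h_i\|_2^4$. Part (a) then follows from Lemma 1(i) and (2), or from Young's inequality if $m=1$. Part (c) follows in the same way from the local bound at the end of Appendix A.7.

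For (b), let $f$ be the indicator of a ball of measure $p=k/n$ in the factor, and let $n\to\infty$. Appendix A.8 shows that $U(f)=(b_j+o(1))p^3$, with $b_j\ge c\beta^j/\sqrt j$. Thus $nu\to kb_j$ in Lemma 1(ii). ∎

## 4 Consequences for comparing representations

### 4.1 Lossless codes can be almost maximally gauge-dependent

Take a fine triangulation of $X$, and let each vertex be a neuron that reports its barycentric coordinate. This code is injective, and at most $d+1$ neurons are active at once. By Theorem 1(c), its gauge alignment is at most $(1+\varepsilon)(d+1)\beta^d$.

On a high-dimensional sphere there is thus an exponentially wide range of activities in which perfect noiseless decoding is possible, yet every sufficiently sparse code has CKA near zero with most of its gauge transforms.

Conversely, appending the triangulation code at small amplitude makes any code injective. This adds at most $d+1$ to the activity and changes $\mathcal A$ as little as we wish. So the codes of Theorem 1(b) can be made lossless.

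### 4.2 Lowering the exponent requires tuning to a small factor

Let $m\ge2$, and suppose that a sequence of codes has $p\to0$ and $\liminf\mathcal A/k>\beta^j$. From each code, select the neuron with the largest value of $U(h_i)/\|h_i\|^4_{4/3}$, and normalize it. By Lemma 1(i) and (3), every resulting weak limit $\nu$ has $w_l(\nu)>0$ for some $l<j$. Part of that neuron's response must therefore concentrate along a fiber of a factor of dimension below $j$.

### 4.3 Linear regression does not remove the confound

For any second representation $h'$, sparse or not, Cauchy–Schwarz gives
$$
\mathbb E_g\operatorname{CKA}(g\cdot h,h')\le\|\bar R\|/\|R_h\|=\sqrt{\mathcal A(h)}.
$$
Theorem 1 therefore caps the similarity between a sparse code and any model with a gauge-invariant RSM.

One might instead fit an affine map from $N$ fixed features to $g\cdot h$, separately for each $g$. Let $\Pi$ project onto the span of the centered features, so that $\|\Pi\|\le\sqrt N$. The mean fraction of variance explained is $\langle\Pi,\bar R\rangle/\operatorname{tr}R_h$. For $m\ge2$ and small $p$, the first inequality in (1) bounds it by
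$$
\big((1+\varepsilon)\,Np\,\beta^m\big)^{1/2}.
$$
If the features are $h$ itself and all $p_i$ are equal, then $Np=k$, and the same threshold appears.

### 4.4 An explicit bound on the sphere

The threshold $p_0$ in Theorem 1 comes from a compactness argument. On spheres we can give a bound that is uniform in the dimension (Appendix B).

**Proposition 3.** Let $X=\mathbb S^d$ with $G=\mathrm{SO}(d+1)$ and $d\ge2$, and let $0<\alpha\le1/8$. For an absolute constant $C$, every code with $n$ neurons and $p\le\alpha^d$ satisfies
$$
\mathcal A(h)\le \frac{C\sqrt d}{\alpha^{2}}\,\big(\beta e^{2\alpha^2}\big)^d\,n\alpha^d .
$$

Here $\beta e^{2\alpha^2}<0.8$, and $n\alpha^d=k$ if every $p_i=\alpha^d$.

Some sparsity assumption is necessary. The broad tuning curve $\operatorname{ReLU}(w^\top x)$ has half of its squared norm in the $d+1$ linear harmonics, so $u\ge1/(4d+4)$. By Lemma 1(ii), $4d+4$ such neurons already reach $\mathcal A\ge1/2$.

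## 5 Discussion

We have shown that gauge dependence is a cost of very sparse coding that no choice of tuning curves can avoid. For CKA in the sparse limit, this settles the prediction of Pashakhanloo & Zavatone-Veth (2026). The required activity is exponential in the intrinsic dimension for localized codes, and for all sparse codes on spheres. In general it is exponential in the dimension of the smallest factor. This gives a new reason to value codes whose neurons follow individual factors, alongside those studied in work on disentangling (Higgins et al., 2018; Whittington et al., 2023).

Random sampling of a limited number of neurons is known to lower CKA (Kang et al., 2025), and Lemma 1(ii) is a calculation of that kind. Theorem 1(a) differs in that it also constrains codes whose neurons are chosen optimally.

Several results in harmonic analysis are close to Theorem 2. Bennett et al. (2020) proved that Young's inequality has its Euclidean constant for functions supported in a shrinking neighborhood of the identity of a Lie group; see also Cowling et al. (2019). Theorem 1(c) is a homogeneous-space form of this local phenomenon. Recent work on sharp global constants (Wu & Yang, 2026) gives no gain on a compact group, where the global constant is one. Theorem 2 treats supports of small measure and arbitrary shape, and its exponent in general differs from both.

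The smallest codimension of a subgroup also governs the doubling of small sets, as conjectured by Breuillard and Green and proved by Jing et al. (2023) for $\mathrm{SO}(3)$ and by Machado (2024) in general. Those theorems bound the size of a product set, while we bound a convolution norm. The usual passage between the two (Tao, 2008) loses powers, so it does not give the sharp base.

Our proof borrows several ideas. Heat-flow monotonicity comes from Carlen et al. (2004) and Bennett & Bez (2009). The use of large irreducible representations follows Gowers (2008), and the reduction to one level set follows Christ (2011). The fact that a compact approximate group is locally a group appears in Machado's work.

Our results have limits. They concern population RSMs under the invariant stimulus distribution, and say nothing about the variation of a single RSM entry. Outside spheres we give no explicit value of $p_0$. A factor of order $\sqrt m$ separates our two bounds on the activity. Finally, the theorems identify which codes can suppress gauge dependence, and leave open whether learning finds them.

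## A Proof of the sharp inequality

### A.1 Preliminaries

We identify functions and measures on $X$ with right-$H$-invariant ones on $G$. Fix a bi-invariant metric on $G$. The heat semigroup $P_t=e^{t\Delta/2}$ commutes with left and right translations, so it preserves $H$-invariance. A measure *charges* a set if it gives that set positive mass, and $|\nu|$ denotes total mass.

For independent uniform $y_1,y_2,z_1,z_2\in G$, put
$$
x_1=y_1z_1^{-1},\quad x_2=y_2z_1^{-1},\quad x_3=y_2z_2^{-1},\quad x_4=y_1z_2^{-1}. \tag{4}
$$
Any three of the $x_i$ are independent and uniform. They determine the fourth through $x_1x_2^{-1}x_3x_4^{-1}=e$. The symmetries of this relation permute the four indices transitively.

Define $U(f_1,f_2,f_3,f_4)=\mathbb E\prod_if_i(x_i)$, so that $U(f)=U(f,f,f,f)\le U(|f|)$. The quantity $U(f)^{1/4}$ is the Schatten 4-norm of the kernel $f(yz^{-1})$, so it is a norm. For nonnegative $f_i$ and any index $l$,
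$$
U(f_1,\dots,f_4)\le\prod_iU(f_i)^{1/4}\le\prod_i\|f_i\|_{4/3},\qquad U(f_1,\dots,f_4)\le\|f_l\|_\infty\prod_{i\ne l}\|f_i\|_1. \tag{5}
$$
These follow from Hölder's inequality for Schatten norms, Young's inequality, and independence.

For $F\ge0$, put $Q(F)=U(F^{3/4})$. Then $Q$ is continuous on $L^1$, $Q(F)\le(\int F)^3$, and $Q^{1/4}$ is subadditive.

Let $G'$ be the commutator subgroup, which is compact and semisimple. If $m\ge2$, then
$$
G'H=G. \tag{6}
$$
Otherwise $G/G'H$ would be a nontrivial torus, and $X$ would have a circle as a factor.

### A.2 Blurring increases overlap

**Lemma 2.** $Q(F)\le Q(P_tF)$ for every nonnegative $F\in L^1(G)$ and every $t>0$.

*Proof.* Assume $F\neq0$ and let $\phi=\log P_tF$, so that $2\partial_t\phi=\Delta\phi+|\nabla\phi|^2$. On $G^4$, put $\Phi=\sum_i\phi(x_i)$ and $W=e^{3\Phi/4}$. Then $Q(P_tF)=\mathbb EW$.

For $\xi$ in the Lie algebra $\mathfrak g$, consider the measure-preserving flow $y_i\mapsto y_ie^{\theta a_i\xi}$, $z_i\mapsto z_ie^{\theta b_i\xi}$. It sends each $x_i=yz^{-1}$ in (4) to $ye^{\theta c_i\xi}z^{-1}$. By choosing the real numbers $a_i,b_i$, we can make $c$ any vector in the hyperplane $c_1-c_2+c_3-c_4=0$.

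Let $c$ range over an orthonormal basis of this hyperplane, and $\xi$ over an orthonormal basis of $\mathfrak g$. Let $V$ range over the generators of the resulting flows. Each map $v\mapsto yvz^{-1}$ is an isometry, and $\sum_cc_i^2=3/4$. Therefore
$$
\sum_VV^2\Phi=\frac34\sum_i\Delta\phi(x_i),\qquad \sum_V(V\Phi)^2=\sum_i|q_i|^2-\frac14|q_1-q_2+q_3-q_4|^2 .
$$
Here $q_i\in\mathfrak g$ is the gradient at $e$ of $v\mapsto\phi(yvz^{-1})$, so $|q_i|=|\nabla\phi(x_i)|$.

Integration by parts gives $\mathbb E[WV^2\Phi]=-\frac34\mathbb E[W(V\Phi)^2]$. Hence
$$
2\frac{d}{dt}\mathbb EW=\mathbb E\Big[W\Big(\sum_VV^2\Phi+\frac34\sum_i|q_i|^2\Big)\Big]=\frac3{16}\,\mathbb E\big[W|q_1-q_2+q_3-q_4|^2\big]\ge0 .
$$
Finally, $P_tF\to F$ in $L^1$ as $t\to0$. ∎

For a finite measure $\nu$, the limit $Q_0(\nu)=\lim_{t\downarrow0}Q(P_t\nu)=\inf_{t>0}Q(P_t\nu)$ therefore exists. If $F_s\mu\to\nu$ weakly, then $P_tF_s\to P_t\nu$ uniformly for each $t>0$. Lemma 2 gives
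$$
\limsup_sQ(F_s)\le Q_0(\nu). \tag{7}
$$

### A.3 Decomposing a measure along fibers

**Lemma 3.** Let $m\ge2$. Suppose that a finite $H$-invariant measure $\nu$ charges $aL$, where $L$ is a proper connected Lie subgroup, not necessarily closed. Then $\nu$ charges a fiber contained in the closure of $aL$.

*Proof.* Among the charged cosets of connected Lie subgroups that lie in $aL$, choose $C=a'L'$ of least dimension. Let $\eta\in H$. If $C\eta\ne C$, then $C\cap C\eta$ is a countable, possibly empty, union of cosets of lower dimension. It is therefore null.

The sets $C\eta$ all have the same positive mass, so only finitely many are distinct. The group $H$ is compact and connected, hence divisible, and so has no proper subgroup of finite index. Thus $C\eta=C$ for all $\eta$, which means $H\subseteq L'$.

A dense connected Lie subgroup contains $G'$. By (6), $L'$ is therefore not dense, and $a'\overline{L'}$ is the required fiber. ∎

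Let $m\ge2$, and let $\nu$ be a finite measure on $X$. For $j=d,d-1,\dots,m$ in turn, remove from $\nu$ its restrictions to the fibers of codimension $j$ that are still charged. Two distinct such fibers meet in finitely many smaller fibers, which have no mass left. Hence only countably many are removed, and
$$
\nu=\sum_i\nu_i+\nu_{\rm rest}. \tag{8}
$$
The $\nu_i$ live on distinct fibers $C_i$, and $\nu_{\rm rest}$ charges no fiber. The pieces of codimension $j$ have total mass $w_j(\nu)$. By Lemma 3, $\nu_i$ charges no coset of a closed subgroup of dimension below $\dim C_i$.

### A.4 Mass on fibers gives the Euclidean constant

Call four cosets *compatible* if there are $y_1,y_2,z_1,z_2\in G$ and a closed connected subgroup $K$ with
$$
C_1=y_1Kz_1^{-1},\quad C_2=y_2Kz_1^{-1},\quad C_3=y_2Kz_2^{-1},\quad C_4=y_1Kz_2^{-1}.
$$
They then have a common codimension, and any three determine the fourth.

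**Lemma 4.** For $i=1,\dots,4$, let $\nu_i$ be a probability measure on a coset $C_i$ of a closed connected subgroup. Suppose that $\nu_i$ charges no closed coset of lower dimension. Then
$$
\limsup_{t\to0}U\big((P_t\nu_1)^{3/4},\dots,(P_t\nu_4)^{3/4}\big)
$$
is at most $\beta^j$ if the cosets are compatible with codimension $j$, and is zero if they are not compatible.

*Proof.* Let $\pi_l$ be the probability law with density $\prod_{i\ne l}P_t\nu_i(x_i)$ relative to the law of (4). Fix $\tau>0$, and define
$$
r_i=\min\{\operatorname{dist}(x_i,C_i)^2/t,\ \tau\},\qquad \psi_l=\exp\Big(\frac18\sum_{i\ne l}r_i-\frac38r_l\Big).
$$
The integrand of $U$ is the geometric mean of the four densities, and $\prod_l\psi_l=1$. By Hölder's inequality,
$$
U\le\prod_l(\mathbb E_{\pi_l}\psi_l)^{1/4}. \tag{9}
$$

Under $\pi_l$, the points with $i\ne l$ have the form $x_i=a_i\exp(\sqrt t\,\xi_i)$. Here $a_i\sim\nu_i$, each $\xi_i$ tends in law to a standard Gaussian on $\mathfrak g$, and all six variables are independent. The corresponding $r_i$ tend in law to independent truncated chi-squared variables. Thus $\limsup_t\mathbb E_{\pi_l}\psi_l\le C$, with $C$ independent of $\tau$.

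Let $a_l$ complete the three points $a_i$ to a solution of $a_1a_2^{-1}a_3a_4^{-1}=e$. Let $\mathcal E_l$ be the event that $a_l\in C_l$. If some $\mathcal E_l$ has probability zero, then $r_l\to\tau$ in $\pi_l$-probability. In that case $\limsup_t\mathbb E_{\pi_l}\psi_l\le Ce^{-3\tau/8}$, and letting $\tau\to\infty$ in (9) gives zero.

Suppose instead that all four events have positive probability. By Fubini's theorem, there is a triple $(a_1,a_2,a_3)\in\mathcal E_4$ through which all three coordinate sections of $\mathcal E_4$ have positive measure. That is, $\nu_1,\nu_2,\nu_3$ respectively charge
$$
C_4a_3^{-1}a_2,\qquad a_3C_4^{-1}a_1,\qquad a_2a_1^{-1}C_4 . \tag{10}
$$
The hypothesis gives $\dim C_i\le\dim C_4$. The same argument for the other events shows that all four dimensions agree. Distinct connected cosets of equal dimension meet in lower dimension, so the cosets in (10) equal $C_1,C_2,C_3$.

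Write $a_1,\dots,a_4$ in the form (4), and translate each $x_i$ on both sides so that $a_i$ becomes $e$. This preserves $U$, distances and heat flow. By (10), all four cosets become one subgroup $K$. They were therefore compatible.

In these coordinates every $\nu_i$ lives on $K$. Under $\pi_4$ we then have $a_4\in K$ and, for bounded $\xi_i$,
$$
x_4=a_4\exp\Big(\sqrt t\,\big[\operatorname{Ad}_{a_3^{-1}a_2}(\xi_1-\xi_2)+\xi_3\big]+O(t)\Big).
$$
The adjoint action of $K$ is orthogonal and preserves the $j$-dimensional normal space of $K$. So $(r_1,\dots,r_4)$ tends in law to the truncation of
$$
\big(|n_1|^2,\ |n_2|^2,\ |n_3|^2,\ |n_1-n_2+n_3|^2\big),
$$
where the $n_i$ are independent standard Gaussians in $\mathbb R^j$. Let $t\to0$, and then let $\tau\to\infty$ using dominated convergence. With $v=(1,-1,1)^\top$, the Gaussian integral gives
$$
\mathbb E_{\pi_4}\psi_4\longrightarrow\det\big(\tfrac34I_3+\tfrac34vv^\top\big)^{-j/2}=(27/16)^{-j/2}=\beta^j .
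$$
By symmetry the same holds for each $l$, and (9) completes the proof. ∎

Let $\nu'$ be a finite sum of the pieces $\nu_i$ in (8). Use $(P_t\nu')^{3/4}\le\sum_i(P_t\nu_i)^{3/4}$, expand $U$, and apply Lemma 4 to each term. This gives
$$
Q_0(\nu')\le\sum_j\beta^j\sum_{\substack{\text{compatible}\\ \text{codimension }j}}\ \prod_{l=1}^4|\nu_{i_l}|^{3/4}\le\sum_j\beta^jw_j(\nu)^3. \tag{11}
$$
For the last step, write each product as the geometric mean of four triple products and apply Hölder's inequality. Each resulting sum is at most $w_j^3$, because three cosets determine the fourth.

### A.5 Evenly scattered mass contributes nothing

**Lemma 5.** If $m\ge2$ and $f_s\to f$ weakly in $L^2(X)$, then $U(f_s)\to U(f)$.

*Proof.* Since $U^{1/4}$ is a norm, we may assume $f=0$. By (6), $L^2(X)$ embeds in $L^2(G')$. A compact semisimple group has finitely many irreducible representations of dimension below any $D$. Their isotypic components in $L^2(X)$ therefore form a finite-dimensional $G$-invariant space. The projection of $f_s$ on this space tends to zero in norm.

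If $\phi$ is orthogonal to this space, the average $T$ of $\phi\otimes\phi$ over $G$ is positive and has trace $\|\phi\|_2^2$. Each of its nonzero eigenvalues has multiplicity at least $D$. Hence $U(\phi)=\operatorname{tr}T^2\le\|\phi\|_2^4/D$. Let $D\to\infty$. ∎

Call a sequence $F_s\ge0$ on $X$ *thin* if $\mu\{F_s\ne0\}\to0$.

**Lemma 6.** Let $m\ge2$. If $F_s$ is thin and $F_s\mu$ converges weakly to a measure with bounded density, then $Q(F_s)\to0$.

*Proof.* By scaling, we may take the density bound to be one. Let $q(M)$ be the supremum of $\limsup Q(F_s)$ over thin sequences whose weak limit $\nu$ satisfies $\nu\le\mu$ and $|\nu|\le M$. We show that $q(1)=0$.

Fix $\delta>0$ and such a sequence. We may assume that $Q(F_s)$ converges, and we pass to further subsequences freely. If $|\nu|\le\delta^{4/3}$, the limit is at most $\delta^4$.

Otherwise, consider the continuous function $t\mapsto\int(P_tF_s)^{3/4}$. At $t=0$ it is $o(1)$, by thinness and Hölder's inequality. As $t\to\infty$ it tends to $(\int F_s)^{3/4}$, which exceeds $\delta$ for large $s$. We can thus choose $t_s$ so that
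$$
E_s=P_{t_s}F_s\quad\text{satisfies}\quad\int E_s^{3/4}=\delta .
$$
Along a subsequence $t_s\to t\in[0,\infty]$, and $E_s\mu\to P_t\nu\le\mu$.

By the Kadec–Pełczyński splitting lemma, a bounded sequence in $L^1$ has a subsequence that splits, with disjoint supports, into a uniformly integrable part and a thin part. Write $E_s=E_s'+E_s''$ accordingly, and put $f'_s=(E'_s)^{3/4}$ and $f''_s=(E''_s)^{3/4}$. Then $\|f''_s\|_1\to0$ and $\|f'_s\|_1\to\delta$. By uniform integrability, $\min(f'_s,\tau)\to f'_s$ in $L^{4/3}$ as $\tau\to\infty$, uniformly in $s$. We expand $Q(E_s)=U(f'_s+f''_s)$ into three kinds of term.

*Mixed terms.* Replace one factor $f'_s$ by $\min(f'_s,\tau)$. By (5), the error is uniformly small for large $\tau$, and the new term is $O(\tau\|f''_s\|_1)$. So these terms tend to zero.

*The term $U(f'_s)$.* Let $\phi$ be a weak $L^2$ limit of $\min(f'_s,\tau)$. Then $\int\phi\le\delta$. Also $\phi\le1$, because $f'_s\le\frac14+\frac34E_s$. Lemma 5 and (5) give $U(\min(f'_s,\tau))\to U(\phi)\le\delta^3$. Hence $\limsup U(f'_s)\le\delta^3$.

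*The term $U(f''_s)$.* By Jensen's inequality, $\liminf\int E'_s\ge\delta^{4/3}$. So $E''_s$ is thin, and its weak limits are at most $\mu$ and have mass at most $M-\delta^{4/3}$.

By Lemma 2, $\lim Q(F_s)\le\delta^3+q(M-\delta^{4/3})$. Starting from $M=1$, this step can be repeated at most $\delta^{-4/3}$ times. Therefore $q(1)\le\delta^{5/3}+\delta^4$, and we let $\delta\to0$. ∎

### A.6 Singular mass away from fibers contributes nothing

We use two known results.

* **Tao (2008, Theorems 5.2 and 4.6).** For each $c>0$ there is $\kappa$ with the following property. Let $A\subseteq G$ be open and nonempty, with $U(1_A)\ge c\mu(A)^3$. Then there are $a\in G$ and an open set $\Lambda=\Lambda^{-1}$ such that $\kappa$ left translates of $\Lambda$ cover $\Lambda^2$, $\mu(\Lambda)\le\kappa\mu(A)$, and $\mu(A\cap a\Lambda)\ge\mu(A)/\kappa$. In Tao's notation, $U(1_A)=E(A,A^{-1})$.
* **Cartan's theorem in local form** (Bourbaki, 1989, Ch. III, §8.2). Let $O$ be a symmetric open neighborhood of $e$. Let $S\subseteq O$ be nonempty and relatively closed, with $SS^{-1}\cap O\subseteq S$. Then near $e$, the set $S$ coincides with the exponential of a neighborhood of zero in a subalgebra $\mathfrak l\subseteq\mathfrak g$.

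**Lemma 7.** Let $m\ge2$. If a finite measure $\nu$ on $X$ is singular to $\mu$ and charges no fiber, then $Q_0(\nu)=0$.

*Proof.* Suppose that $|\nu|=1$ and $Q_0(\nu)>0$. The positive constants $c,C$ below may change from line to line, but do not depend on $t$.

*Finding one level set.* For $l\in\mathbb Z$, define
$$
A_l=\{2^{l-1}<P_t\nu<2^{l+1}\},\qquad M_l=2^l\mu(A_l),\qquad f_l=2^{3l/4}1_{A_l}.
$$
The sets $A_l$ are open, $\sum_lM_l\le4$, and $(P_t\nu)^{3/4}\le2\sum_lf_l$. If $l_4$ is the smallest of four indices, (5) gives
$$
U(f_{l_1},\dots,f_{l_4})\le\prod_{i=1}^3M_{l_i}2^{-(l_i-l_4)/4},
$$
and similarly for the other positions. The quadruples whose indices span more than $D$ thus contribute at most $C2^{-D/4}$ to $Q(P_t\nu)$. By the first bound in (5) and the AM–GM inequality, the rest contribute at most $C_D\sum_lU(f_l)$.

For a large fixed $D$, we conclude that $\sum_lU(f_l)\ge c$. So some $l$ has $U(f_l)\ge cM_l>0$. Since $U(f_l)\le M_l^3$ and $M_l\le4$, the set $A=A_l$ satisfies $M_l\ge c$ and $U(1_A)\ge c\mu(A)^3$.

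*Passing to a limit.* Tao's theorem supplies $a_t$ and $\Lambda_t$. Let $\sigma_t$ be the restriction of the measure $P_t\nu$ to $A\cap a_t\Lambda_t$. It has mass at least $c$ and density at most $C/\mu(\Lambda_t)$.

Along a sequence $t\to0$, we may assume that $a_t\to a$, that $\sigma_t\to\sigma$ weakly, and that $\overline{\Lambda_t}\to\Lambda$ in the Hausdorff metric. Then $0\ne\sigma\le\nu$, and $\sigma$ lives on $a\Lambda$. The set $\Lambda$ is compact and symmetric, and $\kappa$ left translates of it cover $\Lambda^2$.

Consequently, finitely many compact sets $x\Lambda$ cover $\Lambda^4$. Choose a symmetric open neighborhood $O$ of $e$ that misses those which do not contain $e$. The others have $x\in\Lambda$, so $\Lambda^4\cap O\subseteq\Lambda^2$. Cartan's theorem applies to $\Lambda^2\cap O$ and gives a subalgebra $\mathfrak l$.

*The case $\mathfrak l\ne\mathfrak g$.* Let $L$ be the connected subgroup with Lie algebra $\mathfrak l$. Nearby points $\lambda,\lambda'\in\Lambda$ have $\lambda^{-1}\lambda'\in L$, so finitely many left cosets of $L$ cover $\Lambda$. Then $\nu$ charges a coset of $L$, and by Lemma 3 it charges a fiber. This is a contradiction.

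*The case $\mathfrak l=\mathfrak g$.* Now $\Lambda^2$ contains a ball. Fix a small $r$. For small $t$ in our sequence, $\Lambda_t^2$ contains at least $c/\mu(B_r)$ points $\lambda$ at mutual distances above $2r$. For any $x$, the sets $\lambda(\Lambda_t\cap B_r(x))$ are disjoint. They lie in $\Lambda_t^3$, which has measure at most $\kappa^2\mu(\Lambda_t)$. Hence
$$
\mu(\Lambda_t\cap B_r(x))\le C\mu(\Lambda_t)\mu(B_r),
$$
with $C$ independent of $r$. It follows that $\sigma_t$, and so $\sigma$, gives mass at most $C\mu(B_r)$ to every open ball of radius $r$. Thus $\sigma$ is absolutely continuous, which contradicts $0\neq\sigma\le\nu$. ∎

### A.7 Assembling the upper bound

Let $F_s=|f_s|^{4/3}$ be as in Theorem 2, and fix $\delta>0$. By (8) and the Lebesgue decomposition, $\nu$ is a sum of four measures on $X$:

1. a finite sum of the pieces $\nu_i$;
2. a measure with bounded density;
3. a singular measure that charges no fiber;
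4. a measure of mass at most $\delta$.

Approximate their densities relative to $\nu$, in $L^1(\nu)$, by continuous partitions of unity on $X$. Multiplying $F_s$ by these partitions and diagonalizing splits $F_s$ into four thin sequences with the four measures as weak limits.

We bound the first by (7) and (11), the second by Lemma 6, the third by (7) and Lemma 7, and the fourth by its mass. Subadditivity gives
$$
\limsup_sU(f_s)^{1/4}\le\Big(\sum_j\beta^jw_j(\nu)^3\Big)^{1/4}+\delta^{3/4}.
$$
This proves (3). Since $\sum_jw_j\le1$, weak compactness gives the upper bound in (2).

The local bound used in Theorem 1(c) needs no assumption on $m$. If the supports have diameter tending to zero, every weak limit is a point mass on $X$. On $G$, this is the uniform measure on a coset $aH$, which has codimension $d$. Then (7) and Lemma 4 give $\limsup U(f_s)/\|f_s\|_{4/3}^4\le\beta^d$.

### A.8 The constants are attained

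Let $Y$ be a factor of dimension $j$, with an invariant metric. Take $f(y)=\phi(\operatorname{dist}(y,y_0)/r)$, where $\phi$ is continuous with compact support or is the indicator of $[0,1]$. Lifting $f$ to $X$ preserves $U$ and all norms.

The overlap $\langle f,g\cdot f\rangle$ depends only on $gy_0$, which is uniform on $Y$. As $r\to0$, normal coordinates therefore give
$$
\frac{U(f)}{\|f\|^4_{4/3}}\longrightarrow\frac{\|\phi*\phi\|_{L^2(\mathbb R^j)}^2}{\|\phi\|_{L^{4/3}(\mathbb R^j)}^4},
$$
where $\phi$ is read as a radial function. For a Gaussian, the right side is $\beta^j$. Cutting off the Gaussian at a large radius and taking $j=m$ completes the proof of (2).

For the indicator of a ball, call the limit $b_j$. Two unit balls at distance $\rho$ share a fraction
$$
I(\rho)=2c_j\int_{\rho/2}^1(1-v^2)^{(j-1)/2}\,dv
$$
of their volume, where $c_j=\operatorname{vol}(B^{j-1})/\operatorname{vol}(B^j)\ge c\sqrt j$. For $1\le\rho\le3/2$, keeping an initial interval of length $1/(10j)$ gives $I(\rho)\ge cj^{-1/2}(1-\rho^2/4)^{j/2}$. Hence
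$$
b_j=\int_0^2j\rho^{j-1}I(\rho)^2\,d\rho\ \ge\ c\int_1^{3/2}\big[\rho(1-\rho^2/4)\big]^j\,d\rho\ \ge\ \frac{c\,\beta^j}{\sqrt j}.
$$
The last step holds because the bracket is smooth and has maximum $\beta$ at the interior point $\rho=2/\sqrt3$.

## B Proof of the explicit bound on the sphere

Put $\bar p=\alpha^d$, and let $\|f\|_2=1$ with $\mu\{f\ne0\}\le\bar p$. Then $\|f\|_1^2\le\bar p$ and $\|f\|_{4/3}^4\le\bar p$. Let $f_\ell$ be the component of $f$ in the spherical harmonics of degree $\ell$, a space of dimension $N_\ell\ge\binom{\ell+d-1}{d-1}$. Schur orthogonality gives
$$
U(f)=\sum_\ell\|f_\ell\|_2^4/N_\ell .
$$
We split this sum at $\ell_0=d/(8\alpha)$ and $\ell_1=2d/\alpha^2$.

*Low degrees.* We have $\|f_\ell\|_2^2\le N_\ell\|f\|_1^2$ and $\sum_{\ell\le\ell_0}N_\ell\le2(e(\ell_0+d)/d)^d$. The terms with $\ell\le\ell_0$ thus sum to at most $2\bar p\,(e(\alpha+1/8))^d\le2\bar p\beta^d$.

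*High degrees.* For $\ell>\ell_1$, we have $N_\ell\ge(\ell/d)^{d-1}\ge(2/\alpha^2)^{d-1}\ge(\alpha\beta)^{-d}$. These terms sum to at most $\bar p\beta^d$.

*Intermediate degrees.* The sharp Hardy–Littlewood–Sobolev inequality (Lieb, 1983), in the spherical form of Beckner (1993), states that
$$
\sum_\ell\gamma_\ell\|f_\ell\|_2^2\le\|f\|_{4/3}^2,\qquad\gamma_\ell=\frac{\Gamma(3d/4)\,\Gamma(\ell+d/4)}{\Gamma(d/4)\,\Gamma(\ell+3d/4)}.
$$
The remaining terms therefore sum to at most $\bar p\max_{\ell_0<\ell\le\ell_1}1/(\gamma_\ell^2N_\ell)$. Now
$$
\frac1{\gamma_\ell^2N_\ell}\le\ell\,S_\ell\,\frac{\Gamma(d)\Gamma(d/4)^2}{\Gamma(3d/4)^2},\qquad S_\ell=\frac{\Gamma(\ell)\Gamma(\ell+3d/4)^2}{\Gamma(\ell+d)\Gamma(\ell+d/4)^2}.
$$
By Stirling's formula, $\Gamma(d)\Gamma(d/4)^2/\Gamma(3d/4)^2\le C\beta^d/\sqrt d$, and $S_\ell\to1$ as $\ell\to\infty$. Moreover,
$$
\frac{S_\ell}{S_{\ell+1}}=1+\frac{d^3}{16\,\ell(\ell+3d/4)^2}\le1+\frac{d^3}{16\,\ell(\ell+1)(\ell+2)}.
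$$
Summing logarithms gives $\log S_\ell\le d^3/(32\ell^2)\le2\alpha^2d$ for $\ell>\ell_0$.

Together, the three ranges give $U(f)\le C\sqrt d\,\alpha^{-2}(\beta e^{2\alpha^2})^d\,\bar p$. Proposition 3 follows from Lemma 1(i). ∎
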